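# A SHORT CONVERGENCE PROOF FOR THE RELAXED EXTRAGRADIENT-LIKE METHOD FOR GENERALIZED MIXED EQUILIBRIA AND FIXED POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Petruşel proved a weak and a strong convergence theorem for two algorithms that seek a fixed point of a strict pseudocontraction which also solves a system of generalized mixed equilibria. In their setting of inverse strongly monotone mappings on a bounded closed convex subset of a Hilbert space, we derive both theorems from one elementary inequality, without auxiliary lemmas on sequences. The proof also removes three of their hypotheses: the condition on the variation of the weights and, in the strong theorem, the bound $1/2$ on the contraction constant and the inequality linking that constant to the weights.

2010 *Mathematics Subject Classification*: 47J25, 47H09, 49J40.

*Key words and phrases*: Strict pseudocontraction, Averaged mapping, Generalized mixed equilibria, Viscosity approximation.

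## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$. A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
A mapping $S:C\to C$ is a *$k$-strict pseudocontraction*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.\tag{1.1}$$
Its set of fixed points is written $\mathrm{Fix}(S)$. We consider bifunctions $\Theta:C\times C\to\mathbf R$ such that, for all $x,y\in C$,

(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$;

(H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous;

(H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The *general system of generalized mixed equilibria* of Ceng and Petruşel [1] asks for $(\bar x,\bar y)\in C\times C$ with
$$\begin{cases}F(\bar x,x)+\phi(x)-\phi(\bar x)+\langle A\bar y,x-\bar x\rangle+\frac1\lambda\langle\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\ G(\bar y,y)+\psi(y)-\psi(\bar y)+\langle B\bar x,y-\bar y\rangle+\frac1\mu\langle\bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.2}$$
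Let $\Xi$ be the set of first components $\bar x$ of its solutions. The case $\phi=\psi=0$ is due to Ceng and Yao [2]. When also $F=G=0$, one obtains the system of variational inequalities of Ceng, Wang and Yao [3].

**Standing assumptions.** As in [1], we assume the following.

- The bifunctions $F,G$ satisfy (H1)–(H4), and $\phi,\psi:C\to\mathbf R$ are convex and lower semicontinuous.
- The mappings $A,B:C\to H$ are $\alpha$- and $\beta$-inverse strongly monotone, respectively, with $\lambda\in(0,2\alpha)$ and $\mu\in(0,2\beta)$.
- The mapping $S:C\to C$ is a $k$-strict pseudocontraction, and $K:=\mathrm{Fix}(S)\cap\Xi\ne\emptyset$.
- The sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\delta_n\}$ lie in $[0,1]$ and satisfy

$$\beta_n+\gamma_n+\delta_n=1,\quad(\gamma_n+\delta_n)k\le\gamma_n,\quad\liminf_{n\to\infty}\beta_n>0,\quad\liminf_{n\to\infty}\delta_n>0.\tag{1.3}$$

Let $(\Theta,\varphi)$ be $(F,\phi)$ or $(G,\psi)$. For $r>0$ and $x\in H$, the *resolvent* $T_r^{(\Theta,\varphi)}x$ is the unique point $z\in C$ (see Lemma 2.1) such that
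$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{1.4}$$
The two algorithms of [1] start from any $x_0\in C$.

**Algorithm I.** For a Lipschitz mapping $Q:C\to H$, put
$$\begin{cases}z_n=T_\mu^{(G,\psi)}(x_n-\mu Bx_n),\\ y_n=T_\lambda^{(F,\phi)}[\alpha_nQx_n+(1-\alpha_n)(z_n-\lambda Az_n)],\\ x_{n+1}=\beta_nx_n+\gamma_nT_\lambda^{(F,\phi)}(z_n-\lambda Az_n)+\delta_nSy_n.\end{cases}$$

**Algorithm II.** For a contraction $Q:C\to C$ with constant $\rho$, use the same formulas for $z_n$ and $x_{n+1}$, with
$$y_n=\alpha_nQx_n+(1-\alpha_n)T_\lambda^{(F,\phi)}(z_n-\lambda Az_n).$$

The main results of [1] are as follows, where $P_K$ is the metric projection onto $K$. Part (b) extends a theorem of Yao, Liou and Kang [4] on variational inequalities.

**Theorem 1.1** ([1, Theorems 3.1 and 4.1]). *Besides the standing assumptions, suppose that $\limsup_n\beta_n<1$ and*
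$$\frac{\gamma_{n+1}}{1-\beta_{n+1}}-\frac{\gamma_n}{1-\beta_n}\to0.\tag{1.5}$$

(a) *If $\sum_n\alpha_n<\infty$, then in Algorithm I the sequences $\{x_n\}$ and $\{y_n\}$ have a common weak limit $\hat x\in K$, and $\{z_n\}$ has the weak limit $\hat y=T_\mu^{(G,\psi)}(\hat x-\mu B\hat x)$. The pair $(\hat x,\hat y)$ solves (1.2).*

(b) *If $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and*
$$\rho<\tfrac12,\qquad\gamma_n<(1-2\rho)\delta_n\quad\forall n\ge0,\tag{1.6}$$
*then in Algorithm II the sequence $\{x_n\}$ converges in norm to $x^*=P_KQx^*$. With $y^*=T_\mu^{(G,\psi)}(x^*-\mu Bx^*)$, the pair $(x^*,y^*)$ solves (1.2).*

In [1] each part has its own five-step proof. Consecutive iterations are compared, and (1.5) and Suzuki's lemma [5] give $x_{n+1}-x_n\to0$. Several further residuals are then estimated in turn. The conclusions use lemmas of Tan and Xu [6] and Xu [7], and the last computation for (b) is referred to [4].

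Shorter arguments are known for related schemes. The note [8] simplifies the proof of the theorem of [3], which concerns a nonexpansive $S$ and a fixed anchor point. Maingé [9] avoids comparing consecutive iterations by distinguishing whether or not the distance to the expected limit is eventually monotone. Saejung and Yotkaew [10] turned this method into a lemma on real sequences, and [11, Lemma 3.1] is a recent relative. General theorems for sequences of quasinonexpansive mappings appear in [12], and [13] shows how theorems of this kind shorten proofs. In the schemes of [3, 12, 13], the anchor or viscosity term is added after the mappings have been applied. In Algorithm II it lies inside $S$, which may expand distances.

We prove both parts of Theorem 1.1 without (1.5) and (1.6). The condition $\limsup_n\beta_n<1$ already follows from (1.3). The main point is inequality (3.2), which holds for an *arbitrary* choice of $y_n\in C$ and therefore covers both algorithms. Summing it gives the weak theorem, and one argument by contradiction gives the strong theorem.

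From [9, 10] we take the idea of using only subsequences along which a residual vanishes. Trapping the iterates in a sublevel set is also an established device (compare [14]). No convergence theorem or sequence lemma from these papers is used.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The set $C$ is weakly compact and weakly sequentially compact. For $a,b\in H$ and $t\in[0,1]$, expanding the squares gives
$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2,\tag{2.1}$$
$$\|a\|^2-\|b\|^2\le2\langle a-b,a\rangle.\tag{2.2}$$

Call a mapping $T$ *averaged* if there is $c>0$ such that, on its domain,
$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(I-T)x-(I-T)y\|^2.\tag{2.3}$$
Such a mapping is nonexpansive. Put
$$U=T_\lambda^{(F,\phi)}(I-\lambda A),\qquad V=T_\mu^{(G,\psi)}(I-\mu B),\qquad W=UV.$$

Apart from basic Hilbert space theory and Banach's contraction principle, we quote only the following result. It serves only to show that the algorithms are well defined.

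**Ky Fan's inequality** ([15]). *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $f:X\times X\to\mathbf R$ be upper semicontinuous in the first variable, convex in the second, and zero on the diagonal. Then some $z\in X$ satisfies $f(z,y)\ge0$ for all $y\in X$.*

The next two lemmas are standard (see [1, 16, 17, 18]). We include their proofs.

**Lemma 2.1.** *The resolvents are well defined and averaged, and so are $U,V,W:C\to C$. A pair $(\bar x,\bar y)$ solves (1.2) exactly when $\bar x=U\bar y$ and $\bar y=V\bar x$. In particular, $\Xi=\mathrm{Fix}(W)$.*

*Proof.* The functions $\varphi$ and $\|\cdot\|^2$ are weakly lower semicontinuous, so the left side of (1.4) is weakly upper semicontinuous in $z$. It is convex in $y$ and vanishes for $y=z$. Ky Fan's inequality therefore gives a solution $z$.

Let $z,z'$ be solutions for $x,x'$. Test each inequality at the other solution, add, and use (H2). This gives
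$$\|z-z'\|^2\le\langle z-z',x-x'\rangle,$$
which proves uniqueness and is equivalent to (2.3) with $c=1$.

Inverse strong monotonicity gives
$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2.$$
Thus $I-\lambda A$ is averaged, and likewise $I-\mu B$. If $T_1,T_2$ satisfy (2.3) with constants $c_1,c_2$, then $T_2T_1$ satisfies it with $\frac12\min\{c_1,c_2\}$. To see this, apply the two inequalities in succession, and use
$$I-T_2T_1=(I-T_1)+(I-T_2)T_1,\qquad\|a+b\|^2\le2\|a\|^2+2\|b\|^2.$$
Hence $U,V,W$ are averaged. Finally, by (1.4), the two lines of (1.2) say that $\bar x=U\bar y$ and $\bar y=V\bar x$. ∎

**Lemma 2.2.** *Let $T:C\to C$ be a $k$-strict pseudocontraction. If $v_n\in C$, $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$, then $Tv=v$. Moreover, $\mathrm{Fix}(T)$ is closed and convex.*

*Proof.* With $R=I-T$, inequality (1.1) reads
$$(1-k)\|Rx-Ry\|^2\le2\langle Rx-Ry,x-y\rangle.$$
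Taking $x=v_n$, $y=v$ and passing to the limit gives $(1-k)\|Rv\|^2\le0$. The same inequality shows that every fixed point $v$ satisfies
$$(1-k)\|Rx\|^2\le2\langle Rx,x-v\rangle,\quad\forall x\in C.$$
Conversely, a point $v\in C$ with this property is fixed, as the choice $x=v$ shows. Each of these conditions on $v$ defines a closed convex set. ∎

Lemma 2.2 applies to $S$ and, with $k=0$, to $W$. In particular, $K$ is closed and convex.

## 3. Weak Convergence Theorem

Both algorithms have the form
$$z_n=Vx_n,\qquad w_n=Uz_n=Wx_n,\qquad x_{n+1}=\beta_nx_n+\gamma_nw_n+\delta_nSy_n,\tag{3.1}$$
with $y_n\in C$. All these points lie in $C$, so all the sequences are bounded.

Discarding finitely many terms affects neither the hypotheses nor the conclusions. We therefore assume, here and in Section 4, that $\beta_n,\delta_n\ge d>0$ for all $n$. Then also $1-\beta_n\ge d$. Fix $c>0$ such that (2.3) holds for both $V$ and $W$, and define the residual
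$$r_n=cd\|x_n-w_n\|^2+d\|x_{n+1}-x_n\|^2.$$

**Lemma 3.1.** *Under the standing assumptions, let $x_0\in C$, let $\{y_n\}$ be any sequence in $C$, and let (3.1) hold.*

(i) *For every $p\in K$ and every $n$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-r_n+2\delta_n\langle y_n-w_n,\;y_n-p+k(y_n-Sy_n)\rangle.\tag{3.2}$$

(ii) *Suppose that $r_n\to0$, $y_n-w_n\to0$ and $x_n\rightharpoonup v$ along an infinite set of indices. Then $x_{n+1}-x_n$, $w_n-x_n$, $y_n-x_n$ and $Sy_n-x_n$ tend to $0$ along that set, and $v\in K$.*

*Proof.* (i) We omit the index $n$ from $x_n,y_n,w_n$. Put
$$\theta=\frac{\delta_n}{1-\beta_n},\qquad u=(1-\theta)w+\theta Sy.$$
Then $x_{n+1}=\beta_nx+(1-\beta_n)u$, and $1-\theta\ge k$ by (1.3). Using in turn (2.1), (1.1) and (2.2), we get
$$\begin{aligned}\|u-p\|^2&\le(1-\theta)\|w-p\|^2+\theta\|Sy-p\|^2-\theta k\|w-Sy\|^2\\ &\le\|w-p\|^2+\theta\big(\|y-p\|^2-\|w-p\|^2\big)+\theta k\big(\|y-Sy\|^2-\|w-Sy\|^2\big)\\ &\le\|w-p\|^2+2\theta\langle y-w,\;y-p+k(y-Sy)\rangle.\end{aligned}$$
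Since $Wp=p$, (2.3) gives
$$\|w-p\|^2\le\|x-p\|^2-c\|x-w\|^2.$$
Since $x_{n+1}-x=(1-\beta_n)(u-x)$, (2.1) gives
$$\|x_{n+1}-p\|^2=\beta_n\|x-p\|^2+(1-\beta_n)\|u-p\|^2-\frac{\beta_n}{1-\beta_n}\|x_{n+1}-x\|^2.$$
Insert the two estimates into this identity. As $(1-\beta_n)\theta=\delta_n$, $1-\beta_n\ge d$ and $\beta_n/(1-\beta_n)\ge d$, we obtain (3.2).

(ii) The first two limits follow from the definition of $r_n$, and the third from $y_n-w_n\to0$. The fourth follows from $\delta_n\ge d$ and
$$\delta_n(Sy_n-x_n)=(x_{n+1}-x_n)-\gamma_n(w_n-x_n).$$
Thus $x_n-Wx_n\to0$, $y_n-Sy_n\to0$ and $y_n\rightharpoonup v$ along the given set. Lemma 2.2 yields $Wv=v=Sv$. ∎

**Remark 3.1.** For $y=w$, the estimate of $\|u-p\|$ is the classical one behind the observation of Browder and Petryshyn [19] that $(1-\theta)I+\theta S$ is nonexpansive for $0\le\theta\le1-k$. Here we allow $y\ne w$ and keep the error as an inner product, whose sign is used in Section 4.

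**Theorem 3.1.** *Under the standing assumptions, let $Q:C\to H$ be Lipschitz and let $\sum_n\alpha_n<\infty$. Then there is $\hat x\in K$ such that the sequences of Algorithm I satisfy*
$$x_n\rightharpoonup\hat x,\qquad y_n\rightharpoonup\hat x,\qquad z_n\rightharpoonup\hat y:=T_\mu^{(G,\psi)}(\hat x-\mu B\hat x).$$
*The pair $(\hat x,\hat y)$ solves (1.2).*

*Proof.* **Step 1.** *$r_n\to0$, and $\|x_n-p\|$ converges for each $p\in K$.*

The resolvent is nonexpansive, so
$$\|y_n-w_n\|\le\alpha_n\|Qx_n-(z_n-\lambda Az_n)\|.$$
The Lipschitz mappings $Q$ and $I-\lambda A$ are bounded on $C$. Hence the numbers $e_n=4\,\mathrm{diam}(C)\|y_n-w_n\|$ are summable, and $y_n-w_n\to0$. The last term of (3.2) is at most $e_n$. Therefore the nonnegative numbers $s_n=\|x_n-p\|^2+\sum_{j\ge n}e_j$ satisfy $s_{n+1}\le s_n-r_n$, which proves both claims.

**Step 2.** *$\{x_n\}$ and $\{y_n\}$ have a common weak limit $\hat x\in K$.*

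This is the usual argument going back to Opial [20]. Let $v,v'$ be weak limits of subsequences of $\{x_n\}$. Both lie in $K$ by Lemma 3.1(ii). By Step 1,
$$2\langle x_n,v-v'\rangle=\|x_n-v'\|^2-\|x_n-v\|^2+\|v\|^2-\|v'\|^2$$
converges. Hence $\langle v,v-v'\rangle=\langle v',v-v'\rangle$, that is, $v=v'$. So $x_n\rightharpoonup\hat x\in K$, and $y_n\rightharpoonup\hat x$ by Lemma 3.1(ii).

**Step 3.** *$z_n\rightharpoonup\hat y$.*

We have $\hat y=V\hat x$ and $\hat x=U\hat y$, so $(\hat x,\hat y)$ solves (1.2). By (2.3) for $V$ and the nonexpansiveness of $U$,
$$c\|(x_n-z_n)-(\hat x-\hat y)\|^2\le\|x_n-\hat x\|^2-\|z_n-\hat y\|^2\le\|x_n-\hat x\|^2-\|w_n-\hat x\|^2.$$
The right side tends to $0$ because $x_n-w_n\to0$. Thus $z_n-x_n\to\hat y-\hat x$, and the claim follows. ∎

## 4. Strong Convergence Theorem

For Algorithm II the last term of (3.2) need not be summable, so we use its sign.

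**Theorem 4.1.** *Under the standing assumptions, let $Q:C\to C$ be a contraction with any constant $\rho\in[0,1)$. Suppose that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then the sequence $\{x_n\}$ of Algorithm II converges in norm to the unique point $x^*$ with $x^*=P_KQx^*$. With $y^*=T_\mu^{(G,\psi)}(x^*-\mu Bx^*)$, the pair $(x^*,y^*)$ solves (1.2).*

*Proof.* The contraction $P_KQ$ has a unique fixed point $x^*\in K$, and $(x^*,y^*)$ solves (1.2) by Lemma 2.1. The characterization of the projection gives
$$\langle Qx^*-x^*,v-x^*\rangle\le0,\quad\forall v\in K.\tag{4.1}$$
Put
$$a_n=\|x_n-x^*\|^2,\qquad t_n=\alpha_n\delta_n,\qquad b_n=2\langle Qx_n-w_n,\;y_n-x^*+k(y_n-Sy_n)\rangle.$$
Then $\{b_n\}$ is bounded, $t_n\to0$ and $\sum_nt_n=\infty$. We have $y_n-w_n=\alpha_n(Qx_n-w_n)\to0$, and (3.2) becomes
$$a_{n+1}\le a_n-r_n+t_nb_n.\tag{4.2}$$
Fix $\varepsilon>0$ and set $\eta=(1-\rho)\varepsilon$.

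**Step 1.** *There is $N$ such that*
$$a_{n+1}\le\max\{\varepsilon,\;a_n-\eta t_n\},\quad\forall n\ge N.\tag{4.3}$$

Suppose that the inequality fails on an infinite set $J$ of indices. After shrinking $J$, we may assume that $x_n\rightharpoonup v$ along $J$. By (4.2),
$$a_{n+1}>\varepsilon\quad\text{and}\quad0\le r_n<t_n(b_n+\eta),\quad\forall n\in J.$$
Hence $b_n>-\eta$ on $J$, and $r_n\to0$ along $J$. By Lemma 3.1(ii), $v\in K$, and each of $x_{n+1},w_n,y_n,Sy_n$ differs from $x_n$ by a vector tending to $0$ along $J$. In particular, $a_n\ge\varepsilon+o(1)$ along $J$. Using (4.1) in the last line, we find along $J$ that
$$\begin{aligned}\tfrac12b_n&=\langle Qx_n-x_n,x_n-x^*\rangle+o(1)\\ &=\langle Qx_n-Qx^*,x_n-x^*\rangle-a_n+\langle Qx^*-x^*,x_n-x^*\rangle+o(1)\\ &\le-(1-\rho)a_n+\langle Qx^*-x^*,v-x^*\rangle+o(1)\\ &\le-\eta+o(1).\end{aligned}$$
This contradicts $b_n>-\eta$.

**Step 2.** *$a_n\to0$.*

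If $a_{n+1}>\varepsilon$ for all $n\ge N$, then (4.3) gives $a_{n+1}\le a_n-\eta t_n$ for all $n\ge N$. This is impossible, since $a_n\ge0$ and $\sum_nt_n=\infty$. So $a_m\le\varepsilon$ for some $m>N$, and (4.3) then gives $a_n\le\varepsilon$ for all $n\ge m$. As $\varepsilon$ was arbitrary, $x_n\to x^*$. ∎

**Remark 4.1.** Theorems 3.1 and 4.1 contain Theorem 1.1. Conditions (1.3) and (1.6) together force $k\le\gamma_n/(\gamma_n+\delta_n)<1/2$, so Theorem 1.1(b) applies only when both $k$ and $\rho$ are below $1/2$. Theorem 4.1 allows all $k,\rho\in[0,1)$, for example with $\beta_n=1/2$, $\gamma_n=k/2$ and $\delta_n=(1-k)/2$.

**Remark 4.2.** When $F=G=0$ and $\phi=\psi=0$, both resolvents equal $P_C$. Theorem 4.1 then gives the theorem of Yao, Liou and Kang [4, Theorem 3.2], as stated in [1, Theorem 1.1], without (1.5) and (1.6).

**Corollary 4.1.** *Under the standing assumptions, let $u\in C$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then Algorithm II with $Q\equiv u$ satisfies $x_n\to P_Ku$.*

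*Proof.* Apply Theorem 4.1 with $\rho=0$. ∎
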